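# Exact Reconstruction Thresholds for Nonconvex Regularized Modified Basis Pursuit: $\ell_1$ Beats $\ell_0$, and $\ell_{2/3}$ Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized modified basis pursuit (reg-mod-BP) minimizes the $\ell_1$ norm outside a support estimate, subject to the measurements and to a box constraint on that estimate. We ask what is lost by using the $\ell_1$ norm in place of the number of nonzero entries. For Gaussian matrices, many active constraints and few missed entries, we obtain the sharp recovery threshold of every $\ell_p$ cost, $0\le p\le1$, in the worst case over the missed values. The threshold is not monotone in $p$. The linear program needs strictly fewer measurements than the combinatorial problem that it relaxes. The exponent $p=2/3$ halves the number of measurements spent on the missed entries and, to leading order, no cost function of any kind does better.

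## I. Introduction

In this work, we determine which sparsity measure is best for the reg-mod-BP program of Lu and Vaswani [1]. This program recovers a sparse $x\in\mathbb R^m$ from $y=Ax$, given an erroneous support estimate $T$ and an estimate of $x_T$ that is accurate to within $\rho$ in each entry. It is motivated as a search for the feasible vector that is sparsest outside $T$, with the $\ell_1$ norm serving as a tractable substitute. One expects that an exact search would do at least as well. We show that this is false.

Let $k=|T|$, let $a$ be the number of box constraints that are active at $x$, and let $u$ be the number of nonzero entries that $T$ misses. In the regime specified in Sec. III, the $\ell_p$ version of reg-mod-BP needs

$$
n\approx k-\frac a2+\Gamma_p\,u\log\frac{m-k}{u}
$$

measurements, where

$$
\Gamma_p:=2e^{-H(\theta)},\qquad \theta:=\frac p{2-p},\qquad H(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta). \tag{1}
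$$

Thus $\Gamma_0=\Gamma_1=2$, and the unique minimum is $\Gamma_{2/3}=1$. The next term in the expansion breaks the tie between $p=0$ and $p=1$ in favor of $p=1$.

The benefit of active constraints was observed in [1], which extends the restricted isometry conditions for modified compressive sensing [2]. Those conditions require $n\ge k+u$, whereas our thresholds lie below $k$. For convex programs, sharp Gaussian thresholds follow from Gordon's inequalities [3], [4] and conic geometry [5]. Box constraints are treated in [6], [7], where an active constraint saves half a measurement. So the term $k-a/2$ and the case $p=1$ follow from known theory. Its converse half, however, depends on convexity.

For $\ell_p$ minimization without a box, Chartrand and Staneva [8] gave a sufficient number of measurements that decreases with $p$. The replica analysis of Zheng et al. [9] predicts that every $p<1$ beats $p=1$ in the absence of noise. Wang, Xu and Tang [10] showed that $\ell_1$ can beat $\ell_p$ if the signal magnitudes are chosen adversarially after the matrix. In our results, the signal is fixed before the matrix is drawn.

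The closest work is that of Stojnic [11], who derived sufficient conditions for $\ell_p$ recovery from Gordon's escape theorem. He found numerically that his bounds first improve and then deteriorate as $p$ decreases, and attributed this to looseness of the method. Without a box, the bound at $p=0$ is indeed loose. Our main technical result is that *in the presence of many active constraints, Gordon's bound is sharp for nonconvex sets as well*.

Sec. II introduces the programs. Sec. III gives the results, the key lemmas and the proofs of the theorems. Sec. IV evaluates the thresholds and Sec. V concludes. The lemmas are proved in the Appendix.

### A. Notation and Problem Definition

We write $'$ for transpose, $\|\cdot\|$ for the Euclidean norm, and $z_+=\max(z,0)$. A set used as a subscript selects entries of a vector or columns of a matrix. The letter $g$ denotes a standard Gaussian vector of the appropriate length, and $\varphi$ is the standard Gaussian density.

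The $n\times m$ matrix $A$ has independent $\mathcal N(0,1)$ entries. The signal $x$, the set $T$, the estimate $\hat\mu_T$ and the radius $\rho>0$ are independent of $A$ and satisfy $\|x_T-\hat\mu_T\|_\infty\le\rho$. The set of misses and the active set are

$$
\Delta:=\{j\notin T:x_j\ne0\},\qquad T_a:=\{i\in T:|x_i-\hat\mu_i|=\rho\}.
$$

Define

$$
k:=|T|,\quad a:=|T_a|,\quad u:=|\Delta|,\quad d:=m-k,\quad L:=\log(d/u),\quad t:=n-(k-a/2).
$$

We call $t$ the *overhead*. The *slack* $r$ is the smallest nonzero number among $\rho\pm(x_i-\hat\mu_i)$, $i\in T$.

Throughout, we consider a sequence of problems with

$$
k\to\infty,\qquad a\ge\alpha k\quad\text{for a fixed }\alpha\in(0,1].
$$

An event holds *with high probability* (w.h.p.) if its probability tends to one.

## II. Reg-mod-BP with a General Cost

For a function $F:\mathbb R^{T^c}\to\mathbb R\cup\{\infty\}$, consider

$$
\min_\beta F(\beta_{T^c})\quad\text{subject to}\quad y=A\beta,\quad\|\beta_T-\hat\mu_T\|_\infty\le\rho. \tag{2}
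$$

The *$\ell_p$ program* uses $F(z)=\sum_j|z_j|^p$, where $|z_j|^0$ is the indicator of $z_j\neq0$. Reg-mod-BP is the case $p=1$. Minimizers are always global minimizers.

If no constraint is active, the usual ordering holds. The $\ell_0$ program succeeds almost surely once $n>k+u$, because $y$ then lies in no span of $A_T$ and $u$ further columns that omits an element of $\Delta$. Reg-mod-BP fails if $n<k+u$, because its cost is locally linear along a null vector supported on $T\cup\Delta$.

Active constraints change this for the following informal reason. When $t$ is small compared with $k$, the cone of vectors that admissible changes of $\beta_T$ can produce is almost a half-space. Let $w_0$ be its outward normal and let $g=A_{T^c}'w_0$. A small change $h$ outside $T$ can then be compensated on $T$ roughly when $g'h\ge\sqrt t\,\|h\|$. The $n$ equations behave like one inequality, and even a very sparse $h$ can satisfy one inequality. Theorem 3 makes this precise.

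## III. Exact Reconstruction Thresholds

### A. Exact Reconstruction Results

**Theorem 1 (Thresholds and optimality).** Fix $p\in[0,1]$ and $\epsilon\in(0,1)$. There is a constant $c=c(\alpha,p,\epsilon)>0$ with the following property. Assume that $u\to\infty$, $uL/\sqrt k\to\infty$, $u\le cd$ and $uL\le ck$. Let $b>0$ satisfy

$$
b^2\le\frac{c\,r^2L}{\log(k/(uL))}. \tag{3}
$$

1. If $t\ge(1+\epsilon)\Gamma_puL$, then w.h.p. $x$ is the unique minimizer of the $\ell_p$ program, whatever the values $x_\Delta$.
2. If $t\le(1-\epsilon)\Gamma_puL$ and $|x_j|=b$ for all $j\in\Delta$, then w.h.p. $x$ is not a minimizer of the $\ell_p$ program.
3. Let $F$ be any deterministic cost. Let $x_{T^c}$ be uniformly distributed over the vectors with exactly $u$ nonzero entries, each equal to $\pm b$. If $t\le(1-\epsilon)uL$, then w.h.p. $x$ is not the unique minimizer of (2).

The cost in part 3 need not be convex, separable or symmetric, and it may be designed with knowledge of $u$ and $b$. By part 1, the $\ell_{2/3}$ cost attains this lower bound with no such knowledge.

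**Theorem 2 (The relaxation beats the sparsest solution).** There is a constant $C=C(\alpha)$ with the following property. Assume that $L\ge C$, $u/\sqrt k\to\infty$, $uL^3\le k$ and $\|x_\Delta\|_\infty\le r/\big(8\sqrt{\log(k/u)}\big)$. If

$$
u(2L-3\log L+4)\ \le\ t\ \le\ u(2L-\log L-C), \tag{4}
$$

then w.h.p. $x$ is the unique minimizer of reg-mod-BP, and yet another feasible vector has strictly fewer nonzero entries outside $T$.

Both theorems follow from a statement about arbitrary sets. For nonempty $S\subseteq\mathbb R^{T^c}\setminus\{0\}$, define

$$
X_S(g):=\sup_{h\in S}\frac{g'h}{\|h\|},\qquad\omega(S):=\mathbb E\,X_S(g)\ge0.
$$

**Theorem 3 (Gordon's bound is sharp).** There are constants $c_0,C_0>0$, depending only on $\alpha$, such that the following hold for deterministic sets $S$, with $\omega=\omega(S)$.

1. If $\omega^2\le k$ and $(t-\omega^2)/\sqrt k\to\infty$, then w.h.p. no feasible $\beta\ne x$ has $(\beta-x)_{T^c}\in S\cup\{0\}$.
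2. Suppose that $\omega^2/\sqrt k\to\infty$, $\omega^2\le c_0k$ and
$$
\sup_{h\in S}\|h\|\le\frac{r\omega}{8\sqrt{\log(k/\omega^2)}}. \tag{5}
$$
If $(\omega^2-C_0\omega^3/\sqrt k-t)/\sqrt k\to\infty$, then w.h.p. some feasible $\beta$ has $(\beta-x)_{T^c}\in S$.

Notice that if $S$ is a cone, then (5) can be met by restricting $S$ to a small ball, which leaves $\omega$ unchanged. So every cone with $\sqrt k\ll\omega^2\ll k$, convex or not, has its threshold at $t=(1+o(1))\omega^2$.

**Remark 1 (Applicability).** In the quantized model of [1], the errors $x_i-\hat\mu_i$ are essentially uniform on $\{0,\pm\rho/K,\dots,\pm\rho\}$. Then $a\approx2k/(2K+1)$ and $r\ge\rho/K$. If $k\le m/2$, condition (3) allows misses as large as a fixed fraction of the quantization step. The theorems also allow proportional sizes, such as $k=m/10$ with $u/m$ a small constant. In that case, the window (4) has length proportional to $m$.

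**Remark 2 (Scope).** The converse statements concern misses that are not too large relative to $r$. This suffices to determine the worst case over $x_\Delta$, but we do not determine the thresholds for each larger amplitude. Part 3 of Theorem 1 covers all programs of the form (2). It does not cover decoders that force $\beta_T$ onto the quantization grid. We do not claim an efficient algorithm for $p<1$.

### B. Proofs of the Theorems: Key Lemmas

We use four standard facts.

**(F1)** A function of $g$ with Lipschitz constant $l$ has variance at most $l^2$. In particular, $\operatorname{Var}X_S\le1$.

**(F2)** (Escape theorem [3], [4, Cor. 3.3].) Let $\Omega$ be a closed subset of the unit sphere with $W:=\mathbb E\sup_{z\in\Omega}g'z\le\sqrt{n-1}$. Then $\ker A$ meets $\Omega$ with probability at most $\exp(-(\sqrt{n-1}-W)^2/2)$.

**(F3)** (Gaussian min-max theorem [3], [12].) Let $V\subset\mathbb R^k$ be compact, let $\psi$ be continuous, and let $g\in\mathbb R^k$, $e\in\mathbb R^n$ be independent standard Gaussian vectors. For every real $z$,

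$$
\mathbb P\Big(\min_{\|w\|=1}\max_{v\in V}\,[w'A_Tv+\psi(w,v)]<z\Big)\le2\,\mathbb P\Big(\min_{\|w\|=1}\max_{v\in V}\,[g'v+\|v\|e'w+\psi(w,v)]\le z\Big).
$$

**(F4)** For $\tau\ge0$, we have $\mathbb E(g_1^2-\tau^2)_+\le\int_\tau^\infty2ze^{-z^2/2}dz=2e^{-\tau^2/2}$.

By changing the signs of some coordinates in $T$ and of the corresponding columns, we may assume that every active constraint is a lower bound. Let

$$
Q:=\{v\in\mathbb R^T:v_i\ge0\text{ for }i\in T_a\}.
$$

The box constraint implies $(\beta-x)_T\in Q$. Conversely, it holds if $(\beta-x)_T\in Q$ and $\|(\beta-x)_T\|_\infty\le r$. The projection $\Pi$ onto $Q$ satisfies

$$
\mathbb E\|\Pi g\|^2=k-a/2,\qquad\max_{v\in Q,\ \|v\|_\infty\le1}z'v=\|\Pi z\|_1. \tag{6}
$$

For $0<t\le k/4$, define

$$
\gamma:=2\sqrt{\log(k/t)},\qquad\Psi(w):=\gamma\,\|\Pi(A_T'w)\|_1.
$$

By (6), $\Psi$ is convex and positively homogeneous. It measures how far $w$ is from satisfying the sign conditions required of a dual certificate on $T$. The first lemma bounds the Gaussian width of the set of approximate certificates. The second shows that they all point in nearly the same direction.

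**Lemma 1.** Assume that $t/\sqrt k\to\infty$ and $t\le k/4$. Let $\xi\sim\mathcal N(0,I_n)$ be independent of $A_T$, and let $s\to\infty$. Then w.h.p. every unit vector $w$ satisfies

$$
\xi'w\le(1+\delta)\sqrt t+\Psi(w)/\sqrt t,\qquad\text{where }\delta:=t/k+s\sqrt k/t.
$$

*Proof:* See Appendix A.

**Lemma 2.** There are constants $c_1\in(0,1/4]$ and $C_1$, depending only on $\alpha$, such that the following holds if $t/\sqrt k\to\infty$ and $t\le c_1k$. W.h.p., all unit vectors $w_1,w_2$ with $\Psi(w_1),\Psi(w_2)\le4t$ satisfy $w_1'w_2\ge1-C_1\sqrt{t/k}$.

*Proof:* See Appendix B. The lemma is a uniform counterpart of Gardner's prediction [13] that typical solutions of a perceptron problem coalesce at capacity. Gordon's inequality is used in a related way in [14], to constrain the empirical distribution of a projection.

The last lemma supplies the widths. Write $\Delta^c$ for $T^c\setminus\Delta$, and let

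$$
D_p:=\Big\{h\ne0:\sum_{j\in\Delta^c}|h_j|^p\le\sum_{j\in\Delta}|h_j|^p\Big\}.
$$

Since $|\cdot|^p$ is subadditive, $D_p$ contains every nonzero change of $x_{T^c}$ that does not increase the $\ell_p$ cost. Let $Y_q$ be the sum of the $q$ largest values of $|g_j|$, $j\in\Delta^c$.

**Lemma 3.** Fix $\kappa\ge1$, and let $L$ be large enough in terms of $\kappa$.

1. For all $p\in[0,1]$, $\omega(D_p)\le\sqrt{\Gamma_puL}+3\sqrt u\le\sqrt{3uL}$.
2. The set $S=\{h\ne0:\|x_{T^c}+h\|_1\le\|x_{T^c}\|_1\}$ has $\omega(S)^2\le u(2L-3\log L+3)$.
3. For integers $1\le q\le\kappa u$, $\mathbb EY_q\ge q\tau_\kappa-\sqrt q$, where $\tau_\kappa^2:=2L-\log L-2\log(8\kappa)$.

*Proof:* See Appendix C. Part 1 uses a Lagrangian bound as in [11]. Part 2 is the usual soft thresholding estimate [4], [5].

### C. Proof of Theorem 3

*Part 1.* Let $\Omega$ be the closure of the set of unit vectors $(v,\lambda h)$ with $v\in Q$, $\lambda\ge0$ and $h\in S$. A feasible $\beta\neq x$ of the stated kind gives a point of $\Omega\cap\ker A$. By Cauchy–Schwarz,

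$$
\sup_{z\in\Omega}g'z\le\big(\|\Pi g_T\|^2+X_S(g_{T^c})^2\big)^{1/2}.
$$

By (6) and (F1), $W^2\le k-a/2+\omega^2+1\le2k+1$. Hence $n-1-W^2\ge t-\omega^2-2$, and so $\sqrt{n-1}-W\to\infty$. The claim follows from (F2).

*Part 2.* Set $C_0=2C_1+2$ and choose $c_0\le c_1$ with $C_0\sqrt{c_0}\le1/4$. Write

$$
t=\omega^2-C_0\omega^3/\sqrt k-\sigma\sqrt k,\qquad\sigma\to\infty. \tag{7}
$$

Adding rows to $A$ can only shrink the feasible set. We may therefore increase $n$ so that $\sigma\sqrt k=o(\omega^2)$, while still $\sigma\to\infty$. Then, eventually, $\omega^2/2\le t\le\omega^2$. Put $s=\sqrt\sigma$. Lemmas 1 and 2 apply, $\delta\le1$, and $s=o(\sqrt t)$. Since $\log(k/t)\le2\log(k/\omega^2)$, condition (5) gives

$$
\|h\|\le r\sqrt t/(2\gamma)\quad\text{for all }h\in S. \tag{8}
$$

*Step 1: choosing the change outside $T$.* Let $w_0$ minimize $\Psi$ on the unit sphere, chosen as a measurable function of $A_T$. Put

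$$
g:=A_{T^c}'w_0,\qquad A_\perp:=(I-w_0w_0')A_{T^c}.
$$

Given $A_T$, the vector $g$ is standard Gaussian and is independent of $A_\perp$. In a fixed countable dense subset of $S$, let $h$ be the first element with $g'h/\|h\|\ge X_S(g)-1$.

Let $\zeta\sim\mathcal N(0,1)$ be independent of everything else, and define

$$
\xi:=\zeta w_0-A_\perp h/\|h\|,\qquad\lambda:=g'h/\|h\|+\zeta.
$$

Because $h$ depends only on $g$, the conditional law of $\xi$ given $(A_T,g)$ is $\mathcal N(0,I_n)$. So $\xi$ is independent of $A_T$. Also,

$$
-A_{T^c}h=\|h\|(\xi-\lambda w_0).
$$

By (F1), w.h.p. $|\lambda-\omega|\le s$, and in that case $0<\lambda\le2\sqrt t$.

*Step 2: compensating on $T$.* We need $v\in Q$ with $\|v\|_\infty\le r$ and $A_Tv=-A_{T^c}h$, since $\beta=x+(v,h)$ is then feasible. By the separation theorem and (6), such a $v$ exists if

$$
\|h\|(\xi'w-\lambda w_0'w)\le r\Psi(w)/\gamma\quad\text{for all unit }w.
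$$

By (8), it suffices that $\xi'w-\lambda w_0'w\le2\Psi(w)/\sqrt t$. On the event of Lemma 1, this follows from

$$
(1+\delta)\sqrt t-\lambda w_0'w\le\Psi(w)/\sqrt t. \tag{9}
$$

If $\Psi(w)\ge4t$, then (9) holds because its left side is at most $4\sqrt t$.

If $\Psi(w)<4t$, then also $\Psi(w_0)<4t$. On the event of Lemma 2, using $\sqrt t\le\omega\le\sqrt k$,

$$
\lambda w_0'w\ge(\omega-s)\Big(1-\frac{C_1\omega}{\sqrt k}\Big)\ge\omega\Big(1-\frac{C_1\omega}{\sqrt k}-\frac{s\sqrt k}{\omega^2}\Big).
$$

On the other hand, (7) and $\sqrt{1-z}\le1-z/2$ give

$$
(1+\delta)\sqrt t\le\sqrt t+\delta\omega\le\omega\Big(1-\frac{C_0\omega}{2\sqrt k}-\frac{\sigma\sqrt k}{2\omega^2}+\frac\omega{\sqrt k}+\frac{2s\sqrt k}{\omega^2}\Big).
$$

Since $C_0/2=C_1+1$ and eventually $\sigma/2\ge3s$, the left side of (9) is nonpositive. Thus (9) holds in both cases. ∎

### D. Proofs of Theorems 1 and 2

Below, $c$ is taken small enough, which makes $L$ large. Inequalities are asserted for all sufficiently large $k$.

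We use one family of competitors twice. For an integer $q$ and $\tilde b>0$, let $S(q,\tilde b)$ consist of the differences $z-x_{T^c}$, where $z$ has exactly $q$ nonzero entries, all in $\Delta^c$ and all equal to $\pm\tilde b$. These differences have a common norm, and $\mathbb E\,g'x_{T^c}=0$. Hence

$$
\omega(S(q,\tilde b))=\frac{\tilde b\,\mathbb EY_q}{\sqrt{\|x_\Delta\|^2+q\tilde b^2}}. \tag{10}
$$

*Theorem 1, part 1.* Lemma 3 gives $\omega(D_p)^2\le(1+\epsilon/2)\Gamma_puL\le k$. Apply part 1 of Theorem 3 to $D_p$.

*Theorem 1, part 2.* For $p>0$, the substitution $z=\kappa^{1/\theta}$ gives

$$
\sup_{\kappa>0}\frac\kappa{1+\kappa^{1/\theta}}=\sup_{z>0}\frac{z^\theta}{1+z}=e^{-H(\theta)}=\frac{\Gamma_p}2.
$$

The maximizer is $z=\theta/(1-\theta)$, with $z\to\infty$ when $\theta=1$. Fix a $\kappa$ that achieves at least $1-\epsilon/4$ times the supremum, and set $\tilde b=\kappa^{-1/p}b$. For $p=0$, set $\kappa=1$ and $\tilde b=2b/\sqrt\epsilon$. In both cases,

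$$
\frac{\kappa^2\tilde b^2}{b^2+\kappa\tilde b^2}\ge\Big(1-\frac\epsilon4\Big)\frac{\Gamma_p}2.
$$

Let $q=\lceil\kappa u\rceil-1$ and $S=S(q,\tilde b)$. Since $q\tilde b^p<ub^p$, every change in $S$ strictly lowers the cost, and $S\subseteq D_p$. By (10) and Lemma 3, applied with $\max(\kappa,1)$,

$$
(1-\epsilon/2)\Gamma_puL\le\omega^2\le3uL.
$$

We now check the hypotheses of part 2 of Theorem 3. We have $uL/2\le\omega^2\le3ck\le c_0k$. Next, $\omega^2-t\ge\epsilon uL/2$, while

$$
C_0\omega^3/\sqrt k\le3C_0\sqrt{3c}\,uL\le\epsilon uL/4.
$$

The remaining margin, divided by $\sqrt k$, tends to infinity. Finally, every $h\in S$ has $\|h\|^2\le C(p,\epsilon)ub^2$, and $\log(k/\omega^2)\le2\log(k/(uL))$. So (3) implies (5) for small $c$. Hence, w.h.p., some feasible vector has a lower cost than $x$.

*Theorem 1, part 3.* Let $\Sigma$ be the set from which $x_{T^c}$ is drawn, and fix $\eta\in(0,1)$. Sorting $\Sigma$ by cost shows that, with probability at least $1-\eta$,

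$$
|\{z\in\Sigma:F(z)\le F(x_{T^c})\}|\ge\eta|\Sigma|. \tag{11}
$$

Fix any $x$ satisfying (11). Let $\Sigma_0$ be the set in (11) with those $z$ removed whose support meets $\Delta$ in more than $\epsilon u/4$ places. For uniform $z\in\Sigma$, this overlap is hypergeometric, with mean $u^2/d\le\epsilon u/8$ and variance at most $u$. By Chebyshev's inequality, $|\Sigma_0|\ge\eta|\Sigma|/2$. Put $S=\Sigma_0-x_{T^c}$. Every $h\in S$ satisfies

$$
0<\|h\|^2\le2ub^2(1+\epsilon/4).
$$

Let $U=\max_{z\in\Sigma}g'z$ and $U_0=\max_{z\in\Sigma_0}g'z$. By symmetry, the maximizer defining $U$ is uniform on $\Sigma$, so $\mathbb P(U=U_0)\ge\eta/2$. By (F1), $\operatorname{Var}(U-U_0)\le4ub^2$. Chebyshev's inequality therefore gives $\mathbb E(U-U_0)\le b\sqrt{8u/\eta}$.

Since $U\ge bY_u$, Lemma 3 shows that $\max_{h\in S}g'h=U_0-g'x_{T^c}$ has mean at least $(1-o(1))bu\tau_1$. Its variance is at most $4ub^2$. Thus, w.h.p.,

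$$
X_S\ge(1-o(1))\,\tau_1\sqrt{u/(2+\epsilon/2)}.
$$

As $\operatorname{Var}X_S\le1$, it follows that $\omega^2\ge(1-\epsilon/2)uL$. Also $S\subseteq D_1$, so $\omega^2\le3uL$.

The hypotheses of part 2 of Theorem 3 now follow exactly as in the preceding proof. Its conclusion holds along every sequence of signals satisfying (11), and hence uniformly over them. So the upper limit of the success probability is at most $\eta$, and $\eta$ was arbitrary. ∎

*Theorem 2.* By part 2 of Lemma 3, the lower bound in (4) exceeds the squared width of the $\ell_1$ descent set by at least $u$. Since $u/\sqrt k\to\infty$, part 1 of Theorem 3 shows that reg-mod-BP succeeds w.h.p.

Now let $b=r/\big(8\sqrt{\log(k/u)}\big)$ and $S=S(u-1,b\sqrt L)\subseteq D_0$. Every $h\in S$ has $\|h\|^2\le ub^2(L+1)$. By (10) and Lemma 3,

$$
3uL\ \ge\ \omega^2\ \ge\ \frac L{L+1}\cdot\frac{(u-1)^2}u\Big(\tau_1-\frac1{\sqrt{u-1}}\Big)^2\ \ge\ u(2L-\log L-C_2),
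$$

where $C_2$ is an absolute constant. The last step uses $L\le k/u=o(u)$.

For large $L$, we get $\omega^2\ge u(L+1)$. So $\|h\|\le b\omega$, which implies (5). Also, $\omega^2\le3k/L^2\le c_0k$ and

$$
C_0\omega^3/\sqrt k\le6C_0u\sqrt{uL^3/k}\le6C_0u.
$$

If $C\ge C_2+6C_0+1$, the upper bound in (4) leaves a margin of at least $u$ in part 2 of Theorem 3. Hence, w.h.p., some feasible vector has only $u-1$ nonzero entries outside $T$. ∎

## IV. Numerical Comparisons

The following numbers are evaluations of our formulas, not simulations. The first comparison is of the constant in (1).

| $p$ | 0 | 1/4 | 1/2 | 2/3 | 4/5 | 9/10 | 1 |
|---|---|---|---|---|---|---|---|
| $\Gamma_p$ | 2 | 1.327 | 1.058 | **1** | 1.058 | 1.245 | 2 |

Theorem 3 also applies when $L$ is not large, and it then separates the overheads of $\ell_1$ and $\ell_0$ by an explicit factor. Take $d=10u$ and $\sqrt k\ll u\ll k$.

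- Inequality (15) below, with $\tau=1.14$, gives $\omega^2\le3.29u$ for the $\ell_1$ descent set. So reg-mod-BP succeeds w.h.p. if $t\ge3.3u$.
- For the $\ell_0$ program, take as competitors all $(u-1)$-sparse vectors of one small fixed norm. As $x_\Delta\to0$, their squared width tends, up to an additive error of one, to the expected sum of the $u-1$ largest $g_j^2$. This sum is $(d+o(d))\,\mathbb E[g_1^2;|g_1|>\tau]\approx4.39u$, where $\mathbb P(|g_1|>\tau)=0.1$. So, for sufficiently small misses, the $\ell_0$ program fails w.h.p. if $t\le4.38u$.

## V. Conclusions

When many box constraints are active and the misses are few and small, exact recovery is governed by a Gaussian width even for nonconvex costs. This gives the threshold of every $\ell_p$ version of reg-mod-BP. In the worst case over the missed values, replacing the $\ell_1$ norm by the exact sparsity count increases the number of measurements needed. Replacing it by the $\ell_{2/3}$ cost halves the overhead, which is the largest leading-order gain that any cost in (2) can give.

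## Appendix

In Appendices A and B, $g\in\mathbb R^k$ and $e\in\mathbb R^n$ are as in (F3), and $f\in Q$ is obtained by clipping each entry of $\Pi g$ to $[-\gamma,\gamma]$. By (6), (F4) and $e^{-\gamma^2/2}=(t/k)^2$,

$$
\mathbb E\|f\|^2\ge k-a/2-2t^2/k,\qquad\mathbb E\|\Pi g-f\|^2\le2t^2/k\le t/2. \tag{12}
$$

The squared norms of $f$, $\Pi g$, $\Pi g-f$ and $e$ are sums of $O(k)$ independent terms of bounded variance. So each has variance $O(k)$.

### A. Proof of Lemma 1

Let $V=\{v\in Q:\|v\|_\infty\le\gamma/\sqrt t\}$. By (6),

$$
\min_{\|w\|=1}\big[\Psi(w)/\sqrt t-\xi'w\big]=\min_{\|w\|=1}\max_{v\in V}\,[w'A_Tv-\xi'w].
$$

Apply (F3) conditionally on $\xi$. In the comparison problem, take $v_0=f/\sqrt t\in V$. Its value is then at least $g'v_0-\big\|\,\|v_0\|e-\xi\,\big\|$.

Put $Z=\|f\|^2$. We have $g'f\ge Z$. Also, $\big\|\,\|v_0\|e-\xi\,\big\|=\chi\sqrt{1+Z/t}$, where $\chi^2$ has the chi-square law with $n$ degrees of freedom. So the comparison value is at least

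$$
\frac{Z-\chi\sqrt{Z+t}}{\sqrt t}\ \ge\ -\frac{t+\chi^2-Z}{2\sqrt t},
$$

using $2\chi\sqrt{Z+t}\le\chi^2+Z+t$. By (12) and Chebyshev's inequality, w.h.p. $\chi^2-Z\le t+2t^2/k+s\sqrt k$. The comparison value then exceeds $-(1+\delta)\sqrt t$, and (F3) gives the claim. ∎

### B. Proof of Lemma 2

Put $B=32/\sqrt\alpha$ and $\eta=6\sqrt{Bt/a}$, and choose $c_1\le1/4$ so that $\eta\le1/2$. Define the linear functional

$$
\ell(z):=-\frac{\sqrt{2\pi}}a\sum_{i\in T_a}z_i,
$$

whose norm is $\sqrt{2\pi/a}$. We first show that, w.h.p.,

$$
|\ell(A_T'w)-1|<\eta\quad\text{for all unit }w\text{ with }\Psi(w)\le Bt. \tag{13}
$$

For a nonempty compact convex set $\mathcal Z\subset\mathbb R^k$, we have $\operatorname{dist}(z,\mathcal Z)=\max_{\|v\|\le1}[v'z-\max_{z_1\in\mathcal Z}v'z_1]$. Apply (F3) to $\min_{\|w\|=1}\operatorname{dist}(A_T'w,\mathcal Z)$ in this form. The comparison value is at least $\operatorname{dist}(g,\mathcal Z)-\|e\|$. Letting the threshold in (F3) decrease to zero gives

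$$
\mathbb P(A_T'w\in\mathcal Z\text{ for some unit }w)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal Z)\le\|e\|).
$$

By intersecting with increasing balls, the same holds for closed convex sets. We apply it to the two sets

$$
\mathcal Z_\pm=\{z:\gamma\|\Pi z\|_1\le Bt,\ \pm(\ell(z)-1)\ge\eta\}.
$$

Let $g^\circ=g-\Pi g$. Its entries are $\min(g_i,0)$ on $T_a$ and zero elsewhere. So $f'g^\circ=0$, and $\ell(g^\circ)$ has mean one and variance $O(1/a)$. Since $t/\sqrt k\to\infty$, Chebyshev's inequality and (12) show that, w.h.p.,

$$
\|e\|^2\le\|\Pi g\|^2+2t,\qquad\|\Pi g-f\|\le\sqrt t,\qquad|\ell(g^\circ)-1|\le\sqrt{t/a}.
$$

On this event, suppose that $\gamma\|\Pi z\|_1\le Bt$ and $\|z-g\|\le\|e\|$. By (6), $z'f\le Bt$. With $R=\|z-g^\circ\|$,

$$
2t\ \ge\ \|z-g\|^2-\|\Pi g\|^2=R^2-2z'f-2(z-g^\circ)'(\Pi g-f)\ \ge\ R^2-2Bt-2R\sqrt t.
$$

Thus $(R-\sqrt t)^2\le(2B+3)t$. Since $B\ge32$, this gives $R\le2\sqrt{Bt}$. Therefore

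$$
|\ell(z)-1|\le R\sqrt{2\pi/a}+\sqrt{t/a}<\eta.
$$

So both $\mathcal Z_+$ and $\mathcal Z_-$ are at distance greater than $\|e\|$ from $g$. This proves (13).

Next, $w\mapsto\ell(A_T'w)$ is the inner product with a $\mathcal N(0,(2\pi/a)I_n)$ vector. Since $n\le5k/4$, its norm is at most $4/\sqrt\alpha$ w.h.p. Assume this event and (13).

Take $w_1,w_2$ as in the lemma and put $\nu=\|w_1+w_2\|$. By (13), $\ell(A_T'(w_1+w_2))\ge2(1-\eta)\ge1$, so $\nu\ge\sqrt\alpha/4$. By subadditivity,

$$
\Psi\big((w_1+w_2)/\nu\big)\le8t/\nu\le Bt.
$$

Applying (13) to this unit vector gives $(1+\eta)\nu\ge2(1-\eta)$, and so $\nu\ge2(1-2\eta)$. Finally,

$$
w_1'w_2=\nu^2/2-1\ge1-8\eta.
$$

The lemma follows with $C_1=48\sqrt{B/\alpha}$. ∎

### C. Proof of Lemma 3

*Part 1.* Let $\lambda_p:=\sup_{z>0}z^{1-p}(2-z)$. For $0<p<1$, the maximizer is $z=1-\theta$, so $\lambda_p=(1+\theta)(1-\theta)^{1-p}$. The function $\lambda_pz^p-z^2$ is maximized where $z^{2-p}=p\lambda_p/2=\theta(1-\theta)^{1-p}$. Its value there is

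$$
z^2/\theta=\theta^\theta(1-\theta)^{1-\theta}=\Gamma_p/2.
$$

At the endpoints, $\lambda_0=1$ and $\lambda_1=2$, and the supremum is again $\Gamma_p/2=1$.

Set $\tau^2=2L$ and $\lambda=\lambda_p\tau^{2-p}$. By scaling, for all $z>0$,

$$
z^2+\lambda z^p\ge2\tau z,\qquad\lambda z^p-z^2\le\Gamma_pL. \tag{14}
$$

We claim that

$$
2|g_j|z-z^2-\lambda z^p\le(g_j^2-\tau^2)_+\quad\text{for all }z>0.
$$

If $z\le\tau$, then by (14) the left side is at most $2\tau(|g_j|-\tau)_+$, which suffices. If $z>\tau$, it is at most $g_j^2-\lambda\tau^p$, and (14) at $z=\tau$ gives $\lambda\tau^p\ge\tau^2$. This proves the claim.

Let $\tilde X=\sup_{h\in D_p}g_{\Delta^c}'h_{\Delta^c}/\|h\|\ge0$. Since $D_p$ is closed under positive scaling,

$$
\tilde X^2=\sup_{h\in D_p}\big[2g_{\Delta^c}'h_{\Delta^c}-\|h\|^2\big].
$$

Add the nonnegative quantity $\lambda\big(\sum_{\Delta}|h_j|^p-\sum_{\Delta^c}|h_j|^p\big)$ inside the supremum. Bounding each coordinate by (14) or by the claim gives

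$$
\tilde X^2\le\Gamma_puL+\sum_{j\in\Delta^c}(g_j^2-\tau^2)_+.
$$

By (F4), the sum has mean at most $2de^{-L}=2u$. Since $X_{D_p}\le\tilde X+\|g_\Delta\|$, we obtain $\omega(D_p)\le\sqrt{\Gamma_puL+2u}+\sqrt u$. This implies the stated bounds.

*Part 2.* Every $h\in S$ satisfies $\operatorname{sgn}(x_\Delta)'h_\Delta+\|h_{\Delta^c}\|_1\le0$. So, for any $\tau>0$,

$$
g'h\le(g_\Delta-\tau\operatorname{sgn}(x_\Delta))'h_\Delta+\sum_{j\in\Delta^c}(|g_j|-\tau)_+|h_j|.
$$

The Cauchy–Schwarz and Jensen inequalities give

$$
\omega(S)^2\le u(1+\tau^2)+(d-u)\,\mathbb E(|g_1|-\tau)_+^2. \tag{15}
$$

Also, $\mathbb E(|g_1|-\tau)_+^2\le2\varphi(\tau)\int_0^\infty z^2e^{-\tau z}dz=4\varphi(\tau)/\tau^3$. Take $\tau^2=2L-3\log L\ge L$. The last term of (15) is then at most $4u/\sqrt{2\pi}<2u$.

*Part 3.* For large $L$, we have $d-u\ge d/2$ and $1\le\tau_\kappa\le\sqrt{2L}$. For $\tau\ge1$, the Gaussian tail satisfies $\mathbb P(|g_1|\ge\tau)\ge\varphi(\tau)/\tau$. So the number of $j\in\Delta^c$ with $|g_j|\ge\tau_\kappa$ is binomial, with mean at least

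$$
\frac d2\cdot\frac{8\kappa\sqrt L\,e^{-L}}{\sqrt{2\pi}\sqrt{2L}}=\frac{2\kappa u}{\sqrt\pi}\ge q.
$$

A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence $\mathbb P(Y_q\ge q\tau_\kappa)\ge1/2$. By (F1), $\operatorname{Var}Y_q\le q$. A mean and a median differ by at most one standard deviation, so $\mathbb EY_q\ge q\tau_\kappa-\sqrt q$. ∎
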